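# A Computational Phase Transition for Forecasting Opinion Dynamics in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online discussions come in bursts, so data-driven models of opinion dynamics let users post according to Hawkes processes. How far ahead can such a model forecast? We answer this question for the SLANT model of De et al. There is an explicit critical horizon, which depends only on the largest influence weight and on the strength and decay of the excitation. Before this horizon, simulation forecasts every opinion in polynomial time on any network with locally bounded rates, with arbitrary signed influences and mutual excitation. After it, no polynomial-time algorithm does so unless NP ⊆ BPP, even if all true forecasts are promised to lie in $[0,1]$. For a given network of equally self-exciting users with nonnegative influences, we also find the exact time at which each integer moment of the opinions becomes infinite, and the threshold for a steady state. On an undirected network with uniform weights, the existence of the forecast depends on the network only through its clique number.

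## 1 Introduction

A fitted model of opinion dynamics is useful to the extent that one can compute what it predicts. In SLANT [1], users hold latent opinions, reveal them in noisy messages, and shift them on reading the messages of others. The forecast of an opinion is its expectation given the observed history.

With Poisson posting, the forecast is given by a matrix exponential and its stability is a spectral condition [1]. The more accurate version of the model uses multivariate Hawkes posting. For that version, De et al. proposed a differential equation in the purely self-exciting case and simulation in general, and they left the variance open.

In this paper, we determine when forecasting with Hawkes posting is computationally possible. Suppose that influence weights have absolute value at most $a$, and that a message raises the total posting intensity by at most $b$, an effect that decays at rate $\nu$. Put

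$$\tau(a)=\int_0^\infty\frac{dp}{(1+a)e^{bp}-1-\nu p},\tag{1}$$

with $\tau(a)=\infty$ if the denominator has a zero in $[0,\infty)$. We prove:

**I. An algorithm before $\tau(a)$.** For any horizon $T<\tau(a)$, $\mathrm{poly}(1/\epsilon)\log n$ simulations forecast all $n$ opinions to within $\epsilon$.

**II. Hardness after $\tau(a)$.** For any $T>\tau(a)$, forecasting to within $1/10$ is NP-hard on the same class of networks, even when all forecasts lie in $[0,1]$.

**III. The horizon of a given network.** For equally self-exciting users and nonnegative influences, we find the blow-up time of the mean, the variance and all higher integer moments. On a connected undirected network with weight $a$ and clique number $\kappa$, the forecast ceases to exist at time $\tau(a(1-1/\kappa))$.

The three results share one mechanism. A burst of $N$ messages is exponentially unlikely, but it amplifies opinions exponentially. Under self-excitation, prescribing how a burst is divided among the users carries no further exponential cost. The expectation is therefore dominated by the most amplifying division, which spreads the burst evenly over a largest clique.

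**Related work.** SLANT has been extended to nonlinear influence [2] and exogenous messages [3], and related models have been used for control [4]. We know of no earlier sharp horizon or complexity threshold for it. Transforms and moments of the message process itself are well studied [5–8]. In particular, the scalar calculation behind (1) is standard [5, 6], and the constant $\gamma_c$ below appears in the large deviations of Hawkes processes [9]. Finite-time moment explosion is familiar from stochastic volatility models [10]. Opinions, however, are products of noncommuting matrices indexed by the messages, and these results do not determine their growth.

Cliques enter through the Motzkin–Straus theorem [11]. Reductions from clique or independent set are known for stability questions that optimize over mixtures of matrices [12, 13], and the same quadratic form governs vertex-reinforced walks [14]. Our problem involves no optimization: it asks for a mean under one law that is easy to sample. Hardness is also known for Bayesian opinion exchange [15], whereas the users here follow a linear rule. Results I and II are analogous in form to the threshold of Weitz and Sly for the hard-core model [16, 17].

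## 2 Model

We recall the model of [1] with Gaussian sentiments. The present is time $0$, and the observed history enters through the current opinions $x(0)$ and intensities $\lambda(0)\ge\mu$. There are $n$ users. The messages in $[0,T)$ are $(u_i,m_i,t_i)$, $i=1,\dots,N$, in time order, where $u_i$ is the author and $m_i$ is the sentiment.

**Intensity for messages.** For a matrix $B=(b_{vu})\ge0$ and $\nu>0$, user $u$ posts with intensity

$$\lambda_u(t)=\lambda_u^0(t)+\sum_{t_i<t}b_{u_iu}e^{-\nu(t-t_i)},\qquad \lambda^0_u(t)=\mu_u+(\lambda_u(0)-\mu_u)e^{-\nu t}.$$

We use the cluster representation [5]. *Immigrant* messages of $u$ arrive at Poisson rate $\lambda_u^0(t)$. Independently, each message of $v$ at time $s$ has children authored by $u$ at Poisson rate $b_{vu}e^{-\nu(t-s)}$. An immigrant and its descendants form a *cluster*.

**Stochastic process for opinion.** For a real matrix $A=(a_{vu})$ with zero diagonal and $\omega>0$,

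$$x_u(t)=x^0_u(t)+\sum_{t_i<t}a_{u_iu}m_ie^{-\omega(t-t_i)},\qquad x_u^0(t)=\alpha_u+(x_u(0)-\alpha_u)e^{-\omega t}.$$

Here $m_i=x_{u_i}(t_i)+\sigma_{u_i}\xi_i$, with independent standard Gaussians $\xi_i$. The *forecast* is $\mathbb E x_u(T)$, and it *exists* if $\mathbb E|x_u(T)|<\infty$. Sample paths are always finite almost surely.

**Chains of messages.** Repeated substitution gives

$$x_u(T)=x_u^0(T)+\sum_{k\ge1}\sum_{i_1<\dots<i_k}\big(x^0_{u_{i_1}}(t_{i_1})+\sigma_{u_{i_1}}\xi_{i_1}\big)e^{-\omega(T-t_{i_1})}\,a_{u_{i_1}u_{i_2}}\cdots a_{u_{i_k}u}.\tag{2}$$

Let $|A|=(|a_{vu}|)$, $M_v=I+e_ve_v^\top|A|$ and $\Pi=M_{u_1}\cdots M_{u_N}$. The total weight of the chains is

$$Z_u=1+\sum_{k\ge1}\sum_{i_1<\dots<i_k}|a_{u_{i_1}u_{i_2}}\cdots a_{u_{i_k}u}|=\mathbf 1^\top\Pi e_u.\tag{3}$$

Inserting messages can only increase $Z_u$. Minkowski's inequality, applied conditionally on times and authors, gives

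$$\mathbb E|x_u(T)|^q\le C\,\mathbb E Z_u^q\qquad(q\ge1),\tag{4}$$

where $C$ depends only on $q$ and on bounds for $|\alpha_v|$, $|x_v(0)|$ and $\sigma_v$.

**Size of bursts.** Minimizing the denominator in (1) shows that $\tau(\gamma)<\infty$ exactly when $\gamma>\gamma_c$, where

$$\gamma_c=\frac{\nu}{b}e^{b/\nu-1}-1\quad\text{if }b<\nu,\qquad\gamma_c=0\quad\text{if }b\ge\nu.$$

On $(\gamma_c,\infty)$, $\tau$ decreases strictly and continuously from $\infty$ to $0$. We write $\gamma_*(T)$ for its inverse. The following standard fact explains its role (proven in Appendix A).

**Proposition 1.** *Let $B=bI$ with $b>0$, $\lambda(0)\neq0$ and $\gamma\ge0$. Then $\mathbb E(1+\gamma)^N$ is finite if $T<\tau(\gamma)$ and infinite if $T>\tau(\gamma)$.*

## 3 Opinion forecasting

We first determine when the forecast exists, and then when it can be computed. We write $\rho$ for the spectral radius and $\Delta$ for the set of probability vectors on the users.

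### 3.1 Forecast horizon and steady state

In this subsection we assume:

**(S)** $B=bI$ with $b>0$; $A\ge0$ is irreducible, with $n\ge2$; and $\mu_v,\sigma_v>0$ for all $v$.

Integer moments of independent matrix products are described by Kronecker powers [18]. For an integer $q\ge1$, define

$$\theta_q(A)=\max_{\ell\in\Delta}\rho\Big(\sum_v\ell_vM_v^{\otimes q}\Big)-1,\qquad \theta(A):=\theta_1(A)=\max_{\ell\in\Delta}\rho\big(\mathrm{diag}(\ell)A\big).$$

These numbers determine the blow-up times (proven in Appendix C, together with the corollary).

**Theorem 2.** *Assume (S). For every user $u$, every history and every integer $q\ge1$,*

$$\mathbb E|x_u(T)|^q<\infty\ \text{ if }T<\tau(\theta_q(A)),\qquad \mathbb E|x_u(T)|^q=\infty\ \text{ if }T>\tau(\theta_q(A)).$$

*Moreover, $1+\theta_q(A)\ge(1+\theta(A))^q$, so at every $T>0$ some moment is infinite.*

**Corollary 3.** *If $A$ is $a>0$ times the adjacency matrix of an undirected graph with clique number $\kappa$, then $\theta(A)=a(1-1/\kappa)$. Under (S), the forecast therefore exists before time $\tau(a(1-1/\kappa))$ and does not exist after it.*

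The horizon does not depend on the base rates $\mu$, the forgetting rate $\omega$ or the history. The same quantity decides whether forgetting can produce a steady state (proven in Appendix D).

**Theorem 4.** *Assume (S) and $b<\nu$. If $\theta(A)<\gamma_c$, then for all sufficiently large $\omega$ the forecasts converge as $T\to\infty$, to limits independent of the history. If $\theta(A)>\gamma_c$, then for every $\omega$ they fail to exist for large $T$.*

These results correct the two Hawkes theorems of [1, Section 3.1], which predict a finite forecast at all times. The derivation there factorizes $\mathbb E[x_v\lambda_v]$. This is valid when the influence graph is acyclic, but on a cycle a user's own messages come back to affect her opinion.

### 3.2 Simulation based forecasting

We now drop (S) and allow signed $A$ and general $B$. An instance belongs to the class $\mathcal C(a,b,W)$ if:

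1. $|a_{vu}|\le a$ for all $v,u$, and $\sum_ub_{vu}\le b$ for all $v$;
2. $|\alpha_v|,|x_v(0)|,\sigma_v\le W$ for all $v$;
3. there is a vector $h$ with $\lambda_v(0)\le h_v\le W$ such that, for all $u$,
$$\sum_vh_v|a_{vu}|\le W,\qquad\sum_vh_vb_{vu}\le Wh_u.$$

Condition 3 bounds the rate of each user's feed. With a suitable $W$, it holds for networks with bounded in-degrees and current intensities. It also allows arbitrarily large degrees if the followed users post rarely. The value of $W$ does not affect the threshold.

The simulation guarantee in [1] assumes a deterministic bound on the opinions, which Theorem 2 rules out. The next result needs no such bound (proven in Appendix E).

**Theorem 5.** *Let $T<\tau(a)$. There are $\beta\in(0,1)$ and $C$, depending only on $a,b,\nu,W,T$, such that every instance in $\mathcal C(a,b,W)$ satisfies*

$$\max_u\mathbb E|x_u(T)|^{1+\beta}\le C.$$

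*For $\epsilon,\delta\in(0,1)$, a median of means of $O(\epsilon^{-1-1/\beta}\log(2n/\delta))$ simulations estimates all forecasts to within $\epsilon$, with probability at least $1-\delta$. Each simulation generates $O(n)$ messages in expectation.*

*If $q\ge1$ is an integer and $T<\tau((1+a)^q-1)$, the $q$-th moments are also bounded uniformly over the class.*

The case $q=2$ bounds the variance under general multivariate Hawkes posting. Theorem 2, applied to large cliques with $\mu_v=1/n$, shows that its range of horizons cannot be extended.

### 3.3 Hardness of forecasting

Beyond $\tau(a)$, no efficient method replaces simulation (proven in Appendix F). Instances have rational parameters written in binary.

**Theorem 6.** *Fix positive rationals $a,b,\nu,\omega,T$ with $T>\tau(a)$, and fix $W\ge\max(1,a,2b)$.*

*(i) It is NP-hard to decide whether the forecasts of an instance in $\mathcal C(a,b,W)$ exist, even when $B=bI$ and the network is undirected with uniform weights.*

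*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates the forecasts of instances in $\mathcal C(a,b,W)$ to within $1/10$ with probability $2/3$. This holds even under the promise that all forecasts exist and lie in $[0,1]$.*

Part (ii) shows that the obstruction is computational, since it persists when the quantities to be computed are finite and small.

## 4 Examples

**One triangle.** Assume (S), with $b/\nu=1/2$ and an undirected network of weight $a=0.4$. Then $\gamma_c\approx0.213$. A triangle-free network has $\theta=0.2$, whatever its size and degrees, so its forecasts exist at all horizons. Adding one edge that closes a triangle gives $\theta\approx0.267$, and every user's forecast then ceases to exist at a finite time.

**Strong bursts.** As $b/\nu\uparrow1$, $\gamma_c\sim(1-b/\nu)^2/2$. For $b/\nu=0.9$ we have $\gamma_c\approx0.0054$. Two users who influence each other with weight $0.011$ then have no steady-state mean, however quickly they forget.

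## 5 Conclusions

Forecasting in SLANT with Hawkes posting changes from tractable to NP-hard at the explicit horizon $\tau(a)$, and simulation with a robust average covers the whole tractable range. For self-exciting users, the existence of forecasts and steady states is governed by a weighted clique number.

Our results do not decide the boundary cases, such as $T=\tau(a)$. The computational threshold allows general $B$, but we have determined the horizon of an individual network only under (S). It would also be interesting to know whether $\theta_q$, for $q\ge2$, depends on an undirected graph only through its clique number.

## A Proof of Proposition 1

Let $G(t)$ be the expectation of $(1+\gamma)^S$, where $S$ is the size of a cluster at time $t$ after its root. Truncating the cluster after $k$ generations gives functions $G_k\uparrow G$, with $G_0=1+\gamma$ and

$$G_{k+1}(t)=(1+\gamma)\exp\Big(b\int_0^te^{-\nu(t-s)}(G_k(s)-1)\,ds\Big).\tag{5}$$

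Let $p_\gamma$ solve $p'=(1+\gamma)e^{bp}-1-\nu p$ with $p(0)=0$. Its lifetime is $\tau(\gamma)$. On $[0,\tau(\gamma))$, the function $(1+\gamma)e^{bp_\gamma}$ is a fixed point of (5) and dominates every $G_k$. Hence $G$ is a finite fixed point there, and uniqueness for the differential equation gives $G=(1+\gamma)e^{bp_\gamma}$. Since $G$ is nondecreasing, it is infinite from time $\tau(\gamma)$ on.

If immigrants arrive at total rate $\lambda^0(t)$, then

$$\log\mathbb E(1+\gamma)^N=\int_0^T\lambda^0(t)\,(G(T-t)-1)\,dt.\tag{6}$$

The proposition follows. ∎

We record two consequences. First, an immigration term $Ye^{-\nu(t-s)}1_{t>s}$ contributes exactly $Yp_\gamma(T-s)$ to (6).

Second, for $\gamma$ near $\gamma_*=\gamma_*(T)$, the denominator in (1) is comparable to $e^{bp}$, uniformly in $p\ge0$. Thus $\tau(\gamma)-t\asymp e^{-bp_\gamma(t)}$ and $-\tau'(\gamma)\asymp1$. For $\gamma<\gamma_*$ near $\gamma_*$ and $0\le t\le T$, this gives

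$$e^{bp_\gamma(t)}\asymp\frac1{(\gamma_*-\gamma)+(T-t)}.\tag{7}$$

## B Auxiliary theoretical results

In this appendix $B=bI$, and user $v$ has immigration rate $e^{-\nu t}g_v(t)$, where $g_v\ge0$ is deterministic and nondecreasing. In Section 2, $g_v(t)=\lambda_v(0)+\mu_v(e^{\nu t}-1)$. Put

$$w_j=be^{\nu t_j},\qquad y_v(t)=g_v(t)+\sum_{t_j<t,\ u_j=v}w_j,\qquad y=\sum_vy_v,\qquad g=\sum_vg_v.$$

The total intensity $e^{-\nu t}y(t)$ does not depend on the authors, so the likelihood factorizes. Given all the message times $\mathbf t$, the authors follow an urn scheme:

$$\pi_i(v):=\mathbb P(u_i=v\mid\mathbf t,u_1,\dots,u_{i-1})=\frac{y_v(t_i)}{y(t_i)},\qquad y(t_i)\ge b(i-1).\tag{8}$$

Let $K_1,\dots,K_n$ be nonnegative square matrices of equal size, and let $\|\cdot\|$ denote the maximum row sum.

**Lemma 7.** *Let $R,s\ge1$, $0<\eta\le1$ and $m\in\mathbb N$. Suppose that $\|K_v\|\le R$ for all $v$, and that $\|(\sum_v\ell_vK_v)^m\|\le s^m$ for all $\ell\in\Delta$. Then every row vector $f\ge0$ satisfies*

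$$\mathbb E[fK_{u_1}\cdots K_{u_N}\mathbf 1\mid\mathbf t]\le(f\mathbf 1)\,R^{Cm(n+\log(1+g(T)-g(0)))/\eta}\,\big((1+\eta)s\big)^N,$$

*where $C$ depends only on $b$, $\nu$ and an upper bound for $T$.*

*Proof.* Cut the messages into consecutive blocks of length $m$. Throughout the block $i,\dots,i'$, the probabilities (8) are at most

$$\ell'_v=\frac{y_v(t_i)+g_v(t_{i'})-g_v(t_i)+mbe^{\nu T}}{y(t_i)}.$$

This vector is determined by $\mathbf t$ and the earlier authors, and its sum depends only on $\mathbf t$. Call the block *good* if the sum is at most $1+\eta$. The conditional expectation of the product over a good block is entrywise at most $(\sum_v\ell'_vK_v)^m$, whose norm is at most $((1+\eta)s)^m$. Any other block, including an incomplete last one, has norm at most $R^m$.

It remains to count the other blocks. After the first $\lceil2ne^{\nu T}/\eta\rceil$ blocks, (8) gives $nmbe^{\nu T}\le\eta y(t_i)/2$. A later complete block that is not good therefore satisfies

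$$g(t_{i'})-g(t_i)>\frac\eta2y(t_i)\ge\frac\eta2\big(b+g(t_i)-g(0)\big).$$

Across it, the nondecreasing function $b+g-g(0)$ grows by a factor of at least $1+\eta/2$. This happens at most $\log(1+(g(T)-g(0))/b)/\log(1+\eta/2)$ times. Conditioning block by block completes the proof. ∎

**Lemma 8.** *Let $\ell\in\Delta$ and $g_v\equiv Y\ell_v$ with $Y>0$, and put $\bar K=\sum_v\ell_vK_v$. Suppose that a row vector $\phi\ge0$, a column vector $\psi\ge0$ and $r>0$ satisfy*

$$\phi\psi=1,\qquad\phi\bar K=r\phi,\qquad\bar K\psi=r\psi,\qquad\phi K_v\psi=r\ \text{ whenever }\ell_v>0.$$

*Define*

$$\Gamma=\sum_{v:\ell_v>0}\Big(\frac1{\ell_v}+2\sum_{j\ge0}\big|r^{-2}\phi K_v(\bar K/r)^jK_v\psi-1\big|\Big).$$

*Then*

$$\mathbb E[\phi K_{u_1}\cdots K_{u_N}\psi\mid\mathbf t]\ge r^N\exp\big(-C\,\Gamma\log^2(2+N)\big),$$

*where $C$ depends only on $b$, $\nu$, $\min(Y,1)$ and an upper bound for $T$.*

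*Proof.* Discard the users with $\ell_v=0$, who never post. By the hypotheses,

$$Q(v_1,\dots,v_k)=r^{-k}\ell_{v_1}\cdots\ell_{v_k}\,\phi K_{v_1}\cdots K_{v_k}\psi$$

defines a stationary sequence with one-dimensional marginal $\ell$. Its covariances $c_v(j)=\mathrm{Cov}_Q(1_{v_0=v},1_{v_j=v})$ satisfy $\sum_v\ell_v^{-2}\sum_{j\in\mathbb Z}|c_v(j)|\le\Gamma$.

Along a word $v_1,\dots,v_N$, write $\pi_i(v)=\ell_v(1+X_i(v))$, where

$$X_i(v)=\frac1{\ell_v\,y(t_i)}\sum_{j<i}w_j(1_{v_j=v}-\ell_v).$$

By Jensen's inequality, the expectation in the lemma is

$$r^N\,\mathbb E_Q\prod_i(1+X_i(v_i))\ \ge\ r^N\exp\Big(\sum_i\mathbb E_Q\log(1+X_i(v_i))\Big).$$

We have $X_1=0$. For $i\ge2$, use $w_j/y(t_i)\le e^{\nu T}/(i-1)$ and $\sum_{j<i}w_j\le y(t_i)$. Expanding in covariances gives

$$|\mathbb E_QX_i(v_i)|\le\frac{e^{\nu T}\Gamma}{i-1},\qquad\mathbb E_QX_i(v_i)^2\le\sum_v\mathbb E_QX_i(v)^2\le\frac{e^{\nu T}\Gamma}{i-1}.$$

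Also $1+X_i(v)\ge1/H$, where $H=1+Nbe^{\nu T}/Y$. On this range,

$$\log(1+X)\ge X-(1+4\log H)X^2,$$

as one checks separately for $X\ge-1/2$ and $X<-1/2$. Summing over $i$ proves the lemma. ∎

## C Proof of Theorem 2 and Corollary 3

Write $r=1+\theta_q(A)$.

**Finiteness.** Let $T<\tau(r-1)$ and $K_v=M_v^{\otimes q}$. Choose $r<s_0<s$ and $\eta\in(0,1]$ with $T<\tau((1+\eta)s-1)$.

The series $\sum_m(s_0^{-1}\sum_v\ell_vK_v)^m$ is a matrix inverse that depends continuously on $\ell$, so it is bounded on $\Delta$. Its terms are nonnegative. Hence $\|(\sum_v\ell_vK_v)^m\|\le Cs_0^m\le s^m$ for some $m$, uniformly in $\ell$.

Since $Z_u^q\le\mathbf 1^\top K_{u_1}\cdots K_{u_N}\mathbf 1$, Lemma 7 and Proposition 1 give $\mathbb EZ_u^q<\infty$. Now apply (4).

**Divergence.** Choose $\varepsilon>0$ with $T-2\varepsilon>\tau(r-1)$, and let $\ell$ attain the maximum defining $\theta_q$. Choose an irreducible principal block of $\sum_v\ell_vM_v^{\otimes q}$ with spectral radius $r$. Let $K_v$ be the restriction of $M_v^{\otimes q}$ to this block, and let $\phi,\psi$ be Perron vectors of $\bar K$ with $\phi\psi=1$.

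Among probability vectors with the same support, $\ell$ maximizes the Perron root of the restricted matrix. This root is simple, and its partial derivatives are $\phi K_v\psi$. They are therefore equal on the support of $\ell$, and their $\ell$-average is $r$. Moreover, $\bar K\ge I$ is primitive, so $(\bar K/r)^j\to\psi\phi$ geometrically and $\Gamma<\infty$. The hypotheses of Lemma 8 hold.

Put $Y=\min_v\mu_v$. Thin the immigrants in $[\varepsilon,T-\varepsilon)$ to rates $Y\ell_ve^{-\nu(t-\varepsilon)}$, and keep the retained immigrants and their descendants in that interval. Let $\Pi'$ be the ordered product of the matrices $M_v$ over these $N'$ messages. By Proposition 1, $\mathbb Ez^{N'}=\infty$ for some $z<r$. Lemma 8 then gives

$$\mathbb E(\mathbf 1^\top\Pi'\mathbf 1)^q=\infty.\tag{9}$$

Let $\mathbf w$ be the word $(1,\dots,n)$ repeated $n$ times. The corresponding product $M_{\mathbf w}$ is entrywise positive, because $A$ is irreducible. With positive probability, independently of $\Pi'$, the authors of the immigrants spell $(1,\mathbf w)$ in $[0,\varepsilon)$ and $\mathbf w$ in $[T-\varepsilon,T)$. On this event, the noise of the first message enters (2) with coefficient at least

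$$\sigma_1e^{-\omega T}e_1^\top AM_{\mathbf w}\Pi'M_{\mathbf w}e_u\ge c\,\mathbf 1^\top\Pi'\mathbf 1,$$

for a constant $c>0$. Given all times and authors, $x_u(T)$ is Gaussian with at least this standard deviation. Thus (9) implies $\mathbb E|x_u(T)|^q=\infty$.

**Comparison of moments.** For $k$ independent authors with law $\ell$, Jensen's inequality gives

$$\mathbf 1^\top\Big(\sum_v\ell_vM_v^{\otimes q}\Big)^k\mathbf 1\ge\Big(\mathbf 1^\top\Big(\sum_v\ell_vM_v\Big)^k\mathbf 1\Big)^q.$$

Taking $k$-th roots and letting $k\to\infty$ yields $1+\theta_q\ge(1+\theta)^q$. Irreducibility gives $\theta>0$, so $\tau(\theta_q)\to0$. ∎

**Proof of the corollary.** For symmetric $A\ge0$, the Rayleigh principle gives

$$\theta(A)=\max_{\ell\in\Delta}\ \max_{f\ge0,\ \|f\|_2=1}\ \sum_{v,u}a_{vu}\sqrt{\ell_v}f_v\sqrt{\ell_u}f_u.$$

By Cauchy–Schwarz, the vector $z_v=\sqrt{\ell_v}f_v$ has sum at most one. Every $z\in\Delta$ arises from $\ell=z$ and $f=\sqrt z$. Hence $\theta(A)=\max_{z\in\Delta}z^\top Az$. The Motzkin–Straus theorem [11] states that, for an adjacency matrix, this maximum is $1-1/\kappa$. ∎

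## D Proof of Theorem 4

The second assertion follows from Theorem 2. For the first, choose $s>1+\theta(A)$, $\eta\in(0,1]$ and $z'$ such that $z:=(1+\eta)s<z'<1+\gamma_c$. There is $p>0$ with $z'e^{bp}-1\le\nu p$.

Let $\lambda(t)$ be the total intensity, $N(t)$ the message count and $\bar\mu=\sum_v\mu_v$. The generator multiplies the function $z'^{N}e^{p\lambda}$ by

$$\nu p\bar\mu+\lambda(z'e^{bp}-1-\nu p)\le\nu p\bar\mu.$$

Thus $e^{-\nu p\bar\mu t}z'^{N(t)}e^{p\lambda(t)}$ is a supermartingale. With $1$ in place of $z'$, the coefficient of $\lambda$ is strictly negative. The drift of $e^{p\lambda}$ is then at most $C-e^{p\lambda}$, so $\sup_t\mathbb Ee^{p\lambda(t)}<\infty$.

Write $\Pi_I$ for the product over the messages in $I\cap[0,\infty)$. Lemma 7 applies as in Appendix C, and its constant does not depend on the initial intensities. For $t\le t'\le t+1$ and any row vector $f\ge0$ determined by the history $\mathcal H_t$, we obtain

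$$\mathbb E\big[f\,\Pi_{[t,t')}\mathbf 1\,e^{p\lambda(t')}\mid\mathcal H_t\big]\le C_0\,(f\mathbf 1)\,e^{p\lambda(t)}.$$

Here $C_0\ge1$ is independent of $\omega$ and of the history. Iterating gives $\mathbb E\,\mathbf 1^\top\Pi_{[T-j,T)}\mathbf 1\le CC_0^j$, uniformly in $T$.

The chains in (2) that start in $[T-j,T-j+1)$ therefore contribute at most $Ce^{-\omega j}C_0^j$ in $L^1$. If $\omega>\log C_0$, these bounds are summable in $j$. It then suffices to prove convergence for the chains contained in $[T-j,T)$, with $j$ fixed.

Since $b<\nu$, the cluster representation shows that the times and authors in this shifted window converge in total variation to those of the stationary Hawkes process. Also $x^0(t)\to\alpha$. When the window has at most $L$ messages, the conditional mean of the chain sum is bounded. By Lemma 7 and the supermartingale bound, windows with more than $L$ messages contribute at most $C_j(z/z')^L$, uniformly in $T$. The expectations therefore converge, and the limit does not depend on the history. ∎

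## E Proof of Theorem 5

**Step 1: one cluster.** Fix $z\ge1$ with $T<\tau(z-1)$, and let $\bar G=G(T)$ be as in Appendix A, with $\gamma=z-1$. The row sums of $B$ are at most $b$. Induction in (5) shows that a cluster $\mathcal K$ with any root, restricted to $[0,T)$, satisfies $\mathbb Ez^{|\mathcal K|}\le\bar G$.

The clusters form a Poisson process, whose intensity measure we call $\mathsf Q$. We claim that

$$\int\mathsf Q(d\mathcal K)\,z^{|\mathcal K|}\,\#\{\text{messages of }\mathcal K\text{ by }v\text{ in }dt\}\le Hh_v\,dt,\qquad H=\bar Ge^{\bar GWT}.\tag{10}$$

Consider messages of generation $k$. The intensity of their ancestral lines, integrated over the $k$ ordered ancestral times, is at most

$$(h^\top B^k)_v\frac{T^k}{k!}\,dt\le h_v\frac{(WT)^k}{k!}\,dt.$$

Offspring are Poisson, so under the Palm law of such a line, its $k+1$ members carry independent ordinary clusters off the line. These contribute a factor of at most $\bar G^{k+1}$. Summing over $k$ proves (10). The case $z=1$ also gives $\mathbb EN=O(n)$.

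**Step 2: integer moments.** Let $z=(1+a)^q$, and assume $T<\tau(z-1)$. Expand $Z_u^q$ as a sum over $q$-tuples of possibly empty chains. Mark each message $e$ with the set $L(e)\subseteq\{1,\dots,q\}$ of chains that use it. For each $l\in L(e)$, the message contributes a factor $|a_{vw}|$. Here $v$ is its author, and $w$ is the next author in chain $l$, or $u$ if there is none.

Suppose that $j$ clusters contain messages with nonempty marks. Let $e_i$ be the last such message in cluster $\mathcal K_i$, and order the clusters so that the times of these messages satisfy $s_1>\dots>s_j$. For each $e_i$, keep the factor of the chain $\min L(e_i)$. Bound every other factor by $a$.

The kept factor has the form $|a_{v_iw_i}|$, where $v_i$ is the author of $e_i$. The user $w_i$ is determined by $s_i$, $L(e_i)$ and the marked clusters $\mathcal K_1,\dots,\mathcal K_{i-1}$, because no other cluster has a marked message after $s_i$.

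The multivariate Mecke formula [19] expresses the expected sum over ordered $j$-tuples of distinct clusters as an integral against $\mathsf Q^{\otimes j}$. Integrate $\mathcal K_j$ first. Summing over the marks of its messages other than $e_j$ gives at most $z^{|\mathcal K_j|}$. By (10), its total contribution with $s_j\in dt$ is at most

$$\sum_{L\ne\emptyset}a^{|L|-1}\,\max_w\sum_v|a_{vw}|Hh_v\,dt\le\frac{zHW}a\,dt.$$

This bound does not depend on the other clusters. Repeat for $\mathcal K_{j-1},\dots,\mathcal K_1$ and integrate over the ordered times:

$$\mathbb EZ_u^q\le\sum_{j\ge0}\frac{(zHWT/a)^j}{j!}=e^{zHWT/a}.\tag{11}$$

With (4), this proves the assertion about integer moments.

**Step 3: a moment above one.** Write $Z_u=\sum_{k\ge0}S_k$, where $S_k$ collects the chains of length $k$. Replacing $A$ by $cA$ replaces $S_k$ by $c^kS_k$ and gives an instance in $\mathcal C(ca,b,\max(1,c)W)$.

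Choose $c_1>1$ with $T<\tau(c_1a)$, and $c_2>0$ with $(1+c_2a)^2\le1+a$. Applying (11) with $q=1$ and $q=2$ gives $\mathbb ES_k\le Cc_1^{-k}$ and $\mathbb ES_k^2\le Cc_2^{-2k}$. By Hölder's inequality,

$$\mathbb ES_k^{1+\beta}\le(\mathbb ES_k)^{1-\beta}(\mathbb ES_k^2)^\beta\le C\big(c_1^{-(1-\beta)}c_2^{-2\beta}\big)^k.$$

For small $\beta>0$, this decays geometrically. Minkowski's inequality and (4) give the uniform moment bound.

**Step 4: the estimator.** Independent centered variables satisfy $\mathbb E|\sum X_i|^{1+\beta}\le2\sum\mathbb E|X_i|^{1+\beta}$ [20]. The mean of $O(\epsilon^{-1-1/\beta})$ simulations is therefore within $\epsilon$ of a given user's forecast with probability at least $3/4$. As in [21], take the median of $O(\log(2n/\delta))$ such means. Hoeffding's inequality and a union bound over the users finish the proof. ∎

Polynomially many bits of precision suffice. With high probability, the runs contain polynomially many messages, and no comparison that determines their number, authors or order is exponentially close. Given this discrete information, (2) amplifies rounding errors by at most an exponential factor.

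## F Proof of Theorem 6

We reduce from deciding whether a $\kappa$-partite graph has a clique of size $\kappa$. This problem is NP-hard: given any graph, take $\kappa$ copies of its vertex set, and join vertices in different copies when their originals are adjacent.

By adding universal vertices, each in its own part, we may assume that the graph is connected and that $\kappa$ exceeds any fixed constant. In this appendix, $n\ge\kappa$ is the number of vertices of the graph. Quadrature and bisection in (1) compute $\gamma_*(T)$ to inverse-polynomial precision in polynomial time.

**Part (i).** Since $\gamma_*(T)<a$ and $\kappa$ is large, we can compute a rational $a'\le a$ with

$$a'\Big(1-\frac1{\kappa-1}\Big)<\gamma_*(T)<a'\Big(1-\frac1\kappa\Big).$$

Give every edge weight $a'$. Take $B=bI$, $\mu_v=1/n$, $\alpha_v=\sigma_v=1$ and an empty history. This instance lies in $\mathcal C(a,b,W)$, with $h_v=1/n$. By Corollary 3, its forecasts exist exactly when there is no $\kappa$-clique.

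**Part (ii).** We keep the network just below its blow-up threshold, and add users that magnify its closeness to the threshold.

*Construction.* By continuity, there is a rational $b'<b$ such that $T>\tau(a)$ still holds with $b'$ in place of $b$. From now on, $\tau$, $p_\gamma$ and $\gamma_*=\gamma_*(T)<a$ refer to $b'$. Put $c=b/b'>1$.

Let $\delta=n^{-D}$, where the integer constant $D\ge3$ is chosen below. Compute a rational $a'\le a$ with

$$\gamma_*-2\delta\le\bar\theta:=a'(1-1/\kappa)\le\gamma_*-\delta.$$

Each vertex is a user with base rate $0$ and self-excitation $b'$, and each edge has influence weight $a'$. Each vertex also has a private *trigger* user. The trigger posts at Poisson rate $1/n$, excites its vertex with weight $b$, and neither exerts nor receives opinion influence. The history is empty, $\sigma_v=1$, and all $\alpha_v$ equal a common $\alpha\in(0,1]$.

This instance lies in $\mathcal C(a,b,W)$, again with $h_v=1/n$. Below, $A$ and $N$ refer to the vertex users only. By (2), whenever $\mathbb EZ_u<\infty$, the forecast of $u$ equals $\alpha F_u$, where $F_u$ does not depend on $\alpha$ and

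$$e^{-\omega T}\,\mathbb EZ_u\le F_u\le\mathbb EZ_u.\tag{12}$$

*Upper bound.* We claim that there is an integer constant $C_1$, independent of $D$, such that for large $n$ and $0<\varepsilon\le n^{-3}$,

$$\theta(A)\le\gamma_*-\varepsilon\quad\Longrightarrow\quad\max_u\mathbb EZ_u\le\exp(\varepsilon^{-C_1}).\tag{13}$$

Let $\Lambda=\mathrm{diag}(\ell)$ with $\ell\in\Delta$. For $k\ge1$,

$$(\Lambda A)^k=\Lambda^{1/2}(\Lambda^{1/2}A\Lambda^{1/2})^{k-1}\Lambda^{1/2}A.$$

The symmetric matrix $\Lambda^{1/2}A\Lambda^{1/2}$ has Euclidean operator norm at most $\theta(A)$, and $\|\Lambda^{1/2}A\mathbf 1\|_2\le an$. Hence $\|(\Lambda A)^k\|\le an(\gamma_*-\varepsilon)^{k-1}$. With $m=\lceil\varepsilon^{-2}\rceil$ and $s=1+\gamma_*-3\varepsilon/4$, the binomial theorem gives

$$\|(I+\Lambda A)^m\|\le Cn(1+\gamma_*-\varepsilon)^m\le s^m.$$

Condition on the trigger messages, whose total number $P$ is Poisson with mean $T$. The vertex users then form a system as in Appendix B, with parameter $b'$ and $g(T)-g(0)\le Pbe^{\nu T}$. Apply Lemma 7 with $R=1+an$ and $\eta=\varepsilon/(4(1+\gamma_*))$, followed by (6) and (7):

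$$\mathbb E[Z_u\mid\text{triggers}]\le(2+P)^{\varepsilon^{-4}}\,\mathbb E\big[(1+\gamma_*-\varepsilon/2)^N\mid\text{triggers}\big]\le(2+P)^{\varepsilon^{-4}}(C/\varepsilon)^{cP}.$$

Now use Cauchy–Schwarz, together with $\mathbb Ex^P=e^{T(x-1)}$ and $\mathbb E(2+P)^k\le e^{O(k\log k)}$. This proves (13) with any integer $C_1\ge5+2c$.

Put $U=n^{3C_1}$. The clique number is at most $\kappa$, so $\theta(A)\le\gamma_*-\delta$ in every case. If there is no $\kappa$-clique, then $\theta(A)\le\bar\theta-a'/\kappa^2\le\gamma_*-n^{-3}$. Thus all forecasts exist, and

$$\max_uF_u\le\exp(n^{DC_1})\ \text{ always},\qquad\max_uF_u\le e^U\ \text{ if there is no $\kappa$-clique}.\tag{14}$$

*Lower bound.* Suppose that there is a $\kappa$-clique, and let $u$ belong to it. Put $J=nU$ and fix $c'\in(1,c)$. With probability at least $e^{-1}(\delta/(nJ))^{\kappa J}$, each trigger of the clique posts exactly $J$ times in $[0,\delta)$.

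On this event, each clique user has immigration rate at least $c'b'Je^{-\nu(t-\delta)}$ on $[\delta,T)$, for large $n$. Thin the immigrants to exactly these rates, and discard all messages outside their clusters. This can only decrease $Z_u$. It leaves the system of Lemma 8, with $\ell$ uniform on the clique and $Y=c'b'\kappa J$. Let $N'$ be its number of messages.

Take $K_v$ to be $M_v$ restricted to the clique, and take $\phi=\mathbf 1^\top/\kappa$, $\psi=\mathbf 1$ and $r=1+\bar\theta$. Direct calculation gives $\phi K_v\psi=r$, $\phi K_v^2\psi=1+2\bar\theta$ and

$$(\bar K/r)^j=\psi\phi+\zeta^j(I-\psi\phi),\qquad\zeta=\frac{1-a'/\kappa}r\in[0,1/r].$$

Hence the hypotheses of Lemma 8 hold, and

$$\Gamma=\kappa^2+\frac{2\kappa\bar\theta^2}{r^2(1-\zeta)}\le\kappa^2+2\kappa.$$

By the symmetry of the clique, the mean of $Z_u$ in the thinned system equals $\mathbb E\,\phi K_{u_1}\cdots K_{u_{N'}}\psi$.

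By (6) and (7), $\mathbb Er^{N'}\ge(C\delta)^{-c'\kappa J}$. For $r'=1+\gamma_*-\delta/2$ and $L=\kappa J/\delta^2$, the same equations give

$$\mathbb E[r^{N'};N'>L]\le(r/r')^L\,\mathbb Er'^{N'}\le e^{-L\delta/C}(C/\delta)^{c'\kappa J}\le1.$$

Apply Lemma 8 on $\{N'\le L\}$ and multiply by the probability of the trigger event:

$$\mathbb EZ_u\ge\frac1{2e}\Big(\frac{\delta^{1-c'}}{CnJ}\Big)^{\kappa J}\exp\big(-Cn^2\log^2(2+L)\big).$$

Since $c'>1$ and $J$ does not depend on $D$, we can choose $D$ so that $\delta^{1-c'}/(CnJ)\ge e$ for large $n$. Then $\log L=O(\log n)$, and (12) gives

$$F_u\ge e^{2U}.\tag{15}$$

*The reduction.* Suppose that an algorithm as in (ii) exists. Stop it at its polynomial time bound on every input, and reduce its error probability by repetition and medians. Run it with $\alpha=2^{-j}$ for each integer $j$ with $2U\le j\le2n^{DC_1}$. Accept if any estimate exceeds $0.3$.

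If there is no $\kappa$-clique, then by (14) every queried instance has all its forecasts in $[0,1/10]$. With high probability all estimates are at most $0.2$, and we reject.

If there is a $\kappa$-clique, then by (14) and (15) some queried instance has its largest forecast in $[1/2,1]$. That instance satisfies the promise. With high probability it yields an estimate of at least $0.4$, so we accept regardless of the other answers.

Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
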